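# Minimax Rates for Learning from Blockwise Empirical Risks when r + s < 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel regression with bounded outputs, over priors described by a source exponent $r$ and an effective dimension exponent $s$. When $r+s\ge\frac12$, regularization methods with unlabelled examples are known to attain the rate $m^{-r/(2r+s)}$, with logarithmic dependence on the confidence level. We treat the range $r+s<\frac12$, for all estimators which access the $m$ labels only through the empirical risks of $B$ fixed blocks of equal size. We determine their minimax error at confidence $1-\delta$, up to constants, when $B$ and $\log(1/\delta)$ are at most a small power of $m$. The lower bound concerns the linear kernel, allows misspecified models, and holds even if the marginal is known. The upper bound holds for every bounded kernel, given polynomially many unlabelled examples. In particular, for fixed $B$ and $\delta=m^{-a}$, the rate $m^{-r/(2r+s)}$ is attainable in this minimax sense if and only if $a\le Bt-(1-t)\min\{t,1-2r-2s\}$, where $t=s/(2r+s)$.

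## 1. Introduction

The data consist of $m$ labelled examples $(x_i,y_i)$, drawn independently from a probability measure $\rho$ on $X\times[-1,1]$, and of $\tilde m-m$ further independent inputs with law $\rho_X$. The hypothesis space is the separable RKHS $\mathcal H$ of a measurable kernel with $K(x,x)\le1$. The target $f_{\mathcal H}$ is the projection of the regression function $f_\rho$ on the closure of $\mathcal H$ in $L^2(\rho_X)$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, $\|\cdot\|$ for that of $\mathcal H$, and $L_K$ for the integral operator of $K$. We also put
$$T=\mathbb E[K_x\otimes K_x],\qquad g=\mathbb E[yK_x],\qquad \mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}].$$
The prior $\mathcal P(r,s)$ is the set of measures such that
$$f_{\mathcal H}=L_K^rv\ \text{ with }\|v\|_\rho\le1,\qquad \mathcal N(\lambda)\le\lambda^{-s}\ \text{ for }0<\lambda\le1 .$$
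These are the conditions of Caponnetto [3], with the constants normalized to one.

The estimators of [3] apply a function of the empirical covariance of all the inputs to the vector $\frac1m\sum_iy_iK_{x_i}$. With enough unlabelled examples, and under the side condition $\lambda\le\|T\|$ on the regularization parameter, they satisfy
$$\|\hat f-f_{\mathcal H}\|_\rho\le C\left(\frac{\log(6/\delta)}{\sqrt m}\right)^{\frac{2r}{2r+s}}\tag{1}$$
with probability $1-\delta$, provided that $r+s\ge\frac12$. The same constraint appears for conjugate gradient regression [1]. The range $r+s<\frac12$ is left open in [3].

We show that in this range the obstruction lies in the information which such algorithms extract from the labels, and we determine how much more information removes it. Let $B$ divide $m$, and fix a partition of $\{1,\dots,m\}$ into blocks $I_1,\dots,I_B$ of size $n=m/B$. A **$B$-block estimator** is any measurable rule which returns a function on $X$, given all the $\tilde m$ inputs and the $B$ functionals
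$$\mathcal H\ni f\longmapsto\frac1n\sum_{i\in I_b}(f(x_i)-y_i)^2 .$$
Equivalently, the rule sees the labels only through
$$g_b=\frac1n\sum_{i\in I_b}y_iK_{x_i}\qquad\text{and}\qquad\sum_{i\in I_b}y_i^2,\qquad b=1,\dots,B.\tag{2}$$

The case $B=1$ contains the methods of [1, 3], least squares with an arbitrary penalty, and any post-processing of their outputs. General $B$ adds $B$-fold cross-validation of such methods with values in $\mathcal H$, distributed averaging [7], and median-of-means comparisons of empirical risks [9].

From now on $r,s>0$ and $r+s<\frac12$. Define
$$t=\frac s{2r+s},\qquad \gamma=\frac t{20}\min\{t,\,1-2r-2s\},\qquad k=\left\lceil\frac{\log(1/\delta)}{\log m}\right\rceil .$$
We work in the range
$$1\le B\le m^\gamma,\qquad \exp(-m^\gamma)\le\delta\le\tfrac1{10}.\tag{3}$$
Our bounds involve the four quantities
$$\varepsilon_0=m^{-\frac r{2r+s}},\qquad \varepsilon_1=\Big(\frac km\Big)^{\frac{2r}{2r+1}},\qquad \varepsilon_2=(n^B\delta)^{-\frac1{2B+2t}},\qquad \varepsilon_3=(n^{B+4r}\delta)^{-\frac1{2B+4r+2}},$$
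through the rate
$$\Psi=\varepsilon_0\vee\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}.\tag{4}$$
Unless otherwise stated, the positive constants $c$, $C$ and $m_0$ depend only on $r$ and $s$.

Section 2 states that no $B$-block estimator improves on $\Psi$, and draws the consequences for (1). Section 3 states that $\Psi$ is attained, and deduces the number of blocks needed for the rate $\varepsilon_0$. Sections 4 and 5 contain the proofs.

## 2. Lower bounds for block estimators

**Theorem 1.** *Let $r+s<\frac12$, let $X$ be the unit ball of $\ell^2$, and let $K(x,x')=\langle x,x'\rangle$. Assume (3) and $m\ge m_0$. For every $\tilde m\ge m$ and every $B$-block estimator $\hat f$, there is $\rho\in\mathcal P(r,s)$ such that*
$$\mathbb P\big[\|\hat f-f_{\mathcal H}\|_\rho\ge c\,\Psi\big]>\delta .$$
*This remains true if the estimator is given $\rho_X$.*

We make three remarks on this statement.

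First, the exponents have a simple origin. A rare input with a noisy label can hide a component of the target of size $\varepsilon$ from one block, with probability of order $1/(n\varepsilon^2)$. The component is lost if this happens in every block. The number of components which can be exposed to this danger is of order
$$D(\varepsilon)=\min\{\varepsilon^{-2t},\ n^{-4r}\varepsilon^{-4r-2}\}.$$
Here the first term comes from the effective dimension and the second from the boundedness of the kernel. The function $D(\varepsilon)(n\varepsilon^2)^{-B}$ is decreasing, and
$$D(\varepsilon)(n\varepsilon^2)^{-B}=\delta\qquad\text{at}\quad\varepsilon=\varepsilon_2\wedge\varepsilon_3 .\tag{5}$$
The term $\varepsilon_1$ accounts for several rare inputs in each block.

Second, the bounds beyond $\varepsilon_0$ use measures with $f_\rho\ne f_{\mathcal H}$, which the priors of [3] allow. They cannot hold for every kernel and marginal, since (2) reveals all the labels when the $K_{x_i}$ are linearly independent.

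Third, the partition must be chosen without looking at the inputs. Validation of truncated functions is also outside the class, since it evaluates risks outside $\mathcal H$.

Part of the obstruction is already present in dimension one. Write $\mathcal E(f)=\int(f(x)-y)^2d\rho$.

**Corollary 1.** *Let $r+s<\frac12$, $X=[-1,1]$ and $K(x,x')=xx'$, and fix $B$. For large $m$ and every $B$-block estimator, there is $\rho\in\mathcal P(r,s)$, with $\|T\|\asymp m^{-2/(2r+1)}$, such that*
$$\mathbb P\Big[\|\hat f-f_{\mathcal H}\|^2_\rho\ge c\,m^{-\frac{4r}{2r+1}}\Big]\ge c\,m^{-B\frac{1-2r}{1+2r}},$$
*where the constants may depend on $B$. The same statement holds for the excess risk $\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})$ in place of the squared distance, even if $\hat f\notin\mathcal H$.*

The inequality $\frac{2r}{2r+1}<\frac r{2r+s}$ is equivalent to $r+s<\frac12$. Take $\delta=m^{-B}$, for which the parameter $\lambda$ of [3] satisfies $\lambda\le\|T\|$ when $m$ is large. Corollary 1 then shows that (1), as a bound for all $\delta$, cannot be extended to $r+s<\frac12$ with any fixed number of blocks, however many unlabelled examples are used.

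Rare large observations are a familiar source of lower bounds. Catoni [5] uses them for the empirical mean, and Shamir [14] for linear prediction with unknown marginal. Poor deviations are proved for two particular regression estimators in [13], while [12] gives bounds with polynomial tails under heavy-tailed noise. Minimax quantiles of unrestricted regression estimators are studied in [8]. In Theorem 1 the labels are bounded, the marginal is known, and the bound applies to every function of the inputs and of (2). We know of no earlier bound of this kind.

## 3. Upper bounds for block estimators

**Theorem 2.** *Let $r+s<\frac12$, and let $K$ be any kernel as in Section 1. Assume (3), $m\ge m_0$ and $\tilde m-m\ge m^{\frac{1+s}{2r+s}}$. There is a $B$-block estimator $\hat f$, with values in $\mathcal H$ and depending on $r,s,\delta$, such that for every $\rho\in\mathcal P(r,s)$*
$$\mathbb P\big[\|\hat f-f_{\mathcal H}\|_\rho>C\,\Psi\big]\le\delta .$$

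The constants in Theorems 1 and 2 do not depend on $B$. The number of unlabelled examples has the order required by Theorem 1 of [3] at fixed confidence. The estimator solves a finite-dimensional convex program, which imputes the labels of the inputs of high leverage so as to make the blocks agree.

For the kernel of Theorem 1 and $\tilde m$ as in Theorem 2, let $\mathcal R$ be the infimum of the errors which a $B$-block estimator can guarantee over $\mathcal P(r,s)$ with probability $1-\delta$. The two theorems give $\mathcal R\asymp\Psi$ in the range (3).

**Corollary 2.** *Let $r+s<\frac12$, fix $B$ and $a>0$, and put $\delta=m^{-a}$. Then $\mathcal R=O(\varepsilon_0)$ if and only if*
$$a\le Bt-(1-t)\min\{t,\,1-2r-2s\}.$$
*Otherwise $\mathcal R/\varepsilon_0$ grows like a positive power of $m$.*

Indeed, $\varepsilon_1/\varepsilon_0$ grows like a power of $m$. Since $\varepsilon_0^2=m^{t-1}$, the left side of (5) at $\varepsilon_0$ has order $m^{-Bt+(1-t)\min\{t,1-2r-2s\}}$, and the claim follows.

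For example, let $r=s=\frac18$ and $\delta=1/m$. Each of the four terms in (4) then occurs.

| Number of blocks | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| Order of $\mathcal R$ | $m^{-1/5}$ | $m^{-3/13}$ | $m^{-3/10}$ | $m^{-1/3}$ |
| Active term | $\varepsilon_1$ | $\varepsilon_3$ | $\varepsilon_2$ | $\varepsilon_0$ |

At higher confidence the number of blocks has a sharp threshold.

**Corollary 3.** *Let $r+s<\frac12$. Suppose that $\log(1/\delta)/\log m\to\infty$, $\log\log(1/\delta)=o(\log m)$, and $B\sim\alpha\log(1/\delta)/\log m$ for some $\alpha>0$. If $\alpha>1+2r/s$, then $\mathcal R\asymp\varepsilon_0$. If $\alpha<1+2r/s$, then $\mathcal R/\varepsilon_0$ eventually exceeds a positive power of $m$.*

This follows from (4), because $k=m^{o(1)}$ and both $\varepsilon_2$ and $\varepsilon_3$ equal $m^{-(1-1/\alpha)/2+o(1)}$.

The closest positive result is in Section 5.1 of Mourtada, Vaškevičius and Zhivotovskiy [13]. For known covariance, they reduce regression to mean estimation and apply the estimator of Lugosi and Mendelson [11], which uses order $\log(1/\delta)$ blocks. We use the same reduction. Corollary 3 shows that, in its range, the number of blocks can be lowered by a factor of order $\log m$, and no further. For supervised spectral algorithms, the bound of [10] in our range of $r,s$ is $m^{-r}$ up to logarithms, under an additional condition on $f_\rho-f_{\mathcal H}$.

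## 4. Proof of Theorem 1

We begin with notation used in both proofs. Let $\Lambda=m^\gamma$ and, for $\varepsilon\in[\varepsilon_0,1]$,
$$\mu_1=\varepsilon^{\frac2{2r+s}},\qquad\mu_2=(n\varepsilon)^{-2},\qquad\mu_*=\mu_1\wedge\mu_2 .$$
Then
$$D(\varepsilon)=\frac{\mu_*^{2r}}{\varepsilon^2}\le\frac{\mu_1^{2r}}{\varepsilon^2}=\mu_1^{-s},\qquad \frac{\mu_*^{-s}}{n\varepsilon^2}\le\Lambda^{-19}.\tag{6}$$
The last inequality holds because $\mu_1^{-s}/(n\varepsilon^2)\le Bm^{-t^2}$ and $\mu_2^{-s}/(n\varepsilon^2)\le Bm^{-t(1-2r-2s)}$.

If $T$ is $\sigma$ times a projector of rank $d$, then $\mathcal N(\lambda)\le d(\sigma/\lambda)^s$. In that case $\rho\in\mathcal P(r,s)$ as soon as
$$d\sigma^s\le1,\qquad\|f_{\mathcal H}\|_\rho\le\sigma^r.\tag{7}$$

**Proposition 1.** *Let $d,j\ge1$ be integers, let $\mu,\nu>0$, and put $p=j\nu/n$. Assume*
$$n\ge6,\qquad j\le n/2,\qquad d\nu\le\tfrac12,\qquad \mu\le p,\qquad 2d\mu^s\le1 .$$
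*For the linear kernel on the unit ball of $\mathbb R^d$ and every $B$-block estimator, possibly given $\rho_X$, there is $\rho\in\mathcal P(r,s)$ with $T=\frac54\mu\,\mathrm{Id}$ and*
$$\mathbb P\left[\|\hat f-f_{\mathcal H}\|_\rho^2\ge\frac1{320}\min\Big\{\frac{\mu^{2r}}d,\frac j{n\nu}\Big\}\right]>d\Big(\frac\nu{100}\Big)^{Bj}.$$
*If $d=1$, the same statement holds for the excess risk.*

*Proof.* **Step 1: the measures.** Note that $d\mu\le dp\le\frac14$. For $l=1,\dots,d$, the marginal gives mass $1/(4d)$ to the *common* point $a_l=\sqrt{d\mu}\,e_l$, and mass $p$ to the *rare* point $a'_l=-\sqrt{\mu/p}\,e_l$. The remaining mass, at least $\frac12$, is at the origin. Thus $T=\frac54\mu\,\mathrm{Id}$. Put
$$\beta=\min\Big\{\mu^r,\ \tfrac14\sqrt{dj/(n\nu)}\Big\}.$$

For $\omega\in\{\pm1\}^d$, the label at $a_l$ is $\omega_l\beta$. At a rare point it is uniform on $[-1,1]$. At the origin it is symmetric, and its square is uniform on $[0,1]$.

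Then $g=\frac{\beta\sqrt{d\mu}}{4d}\,\omega$. Each of the $d$ orthogonal components of $f_{\mathcal H}=T^{-1}g$ therefore has squared $L^2$ norm $\beta^2/(20d)$. By (7), all these measures belong to the prior. We draw $\omega$ uniformly. It is independent of all the inputs.

**Step 2: an event for the inputs.** Let $E_l$ be the event that every block contains exactly $j$ copies of $a'_l$, no other rare point, at most $2n/d$ copies of $a_l$, and at least one copy of the origin.

In one block, the first two requirements have probability
$$\binom njp^j(1-dp)^{n-j}\ge\nu^je^{-2ndp}\ge(\nu/e)^j .$$
Given them, the third fails with probability at most $\frac16$, by Markov's inequality, and the fourth with probability at most $2^{-(n-j)}\le\frac18$. Hence
$$\mathbb P[E_l]\ge\big(\tfrac12(\nu/e)^j\big)^B .$$
The events $E_1,\dots,E_d$ are disjoint.

**Step 3: hiding one sign.** Fix inputs in $E_l$ and the signs other than $\omega_l$. In a given block, rename as $y_1,\dots,y_j$ the labels at $a_l'$, and as $y_0$ the label at the first copy of the origin. Condition on all the remaining labels, except those at $a_l$.

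If the block contains $N$ copies of $a_l$, put
$$\tau=\frac{N\beta\sqrt{dp}}j\le2\beta\sqrt{\frac{n\nu}{dj}}\le\frac12,$$
and define
$$u_i=y_i-\omega_l\tau\quad(1\le i\le j),\qquad u_0=y_0^2+2\omega_l\tau\sum_{i=1}^ju_i .$$
Then
$$n\langle g_b,e_l\rangle=-\sqrt{\mu/p}\,\sum_{i=1}^ju_i,\qquad \sum_{i=0}^jy_i^2=u_0+\sum_{i=1}^ju_i^2+j\tau^2 .$$
The squared labels at $a_l$ do not depend on $\omega_l$. So the statistics (2) of the block are the same function of $u=(u_0,\dots,u_j)$ for both values of $\omega_l$.

The map $(y_0^2,y_1,\dots,y_j)\mapsto u$ has Jacobian one. Consider the set
$$\big\{\tfrac14\le u_0\le\tfrac34,\quad|u_1+\dots+u_i|\le\tfrac14\ \text{ for }1\le i\le j\big\},$$
which has volume $2^{-j-1}$. On this set $|y_i|\le1$ and $0\le y_0^2\le1$ for either sign, so $u$ has density $2^{-j}$ under both. The blocks are conditionally independent. Hence the two conditional laws of all the statistics (2) have a common part of mass at least $(\frac124^{-j})^B$.

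**Step 4: conclusion.** Every function is at squared distance at least $\beta^2/(20d)$ from one of the two targets. Averaging over $\omega$ and summing over $l$, an error of this size has probability at least
$$\frac d2\left(\frac14\Big(\frac\nu{4e}\Big)^j\right)^B\ge d\Big(\frac\nu{32e}\Big)^{Bj}>d\Big(\frac\nu{100}\Big)^{Bj}.$$
Some $\omega$ does at least as badly as the average.

Finally,
$$\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f\|_\rho^2-2\langle f,f_\rho\rangle_\rho+\|f_{\mathcal H}\|_\rho^2 .$$
When $d=1$, reversing $\omega$ reverses $f_\rho$. Every $f$ then has excess risk at least $\|f_{\mathcal H}\|_\rho^2=\beta^2/20$ for one of the two signs, and the same argument applies. ∎

The term $\varepsilon_0$ is classical (compare [4]). We include the argument, in order to cover bounded labels with $r<\frac12$.

**Proposition 2.** *For the kernel of Theorem 1 and every estimator, possibly given $\rho_X$, there is $\rho\in\mathcal P(r,s)$ under which $\|\hat f-f_{\mathcal H}\|_\rho\ge\varepsilon_0/12$ with probability at least $\frac18$.*

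*Proof.* Let $d=\lfloor m^t\rfloor$, $\mu=\varepsilon_0^{1/r}$ and $\beta=\varepsilon_0/4$. Take the uniform marginal on the points $\sqrt{d\mu}\,e_l$, $l\le d$, and labels $\pm1$ with means $\omega_l\beta$. Then (7) holds with $\sigma=\mu$, and $f_{\mathcal H}=f_\rho$.

Reversing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $3m\beta^2/d\le\frac38$. By Pinsker's inequality, for uniform $\omega$, the sign of $\hat f$ at each point is wrong with probability at least $\frac14$. The fraction of wrong signs is therefore at least $\frac18$ with probability at least $\frac18$. On that event the squared error is at least $\beta^2/8$. ∎

*Proof of Theorem 1.* Proposition 2 gives the lower bound $c\varepsilon_0$. For the other term of (4), we distinguish two cases.

**Case $k<2B$.** Put $\varepsilon=\min\{\varepsilon_2,\varepsilon_3,n^{-2r/(2r+1)}\}$. This is at least $\frac12\min\{\varepsilon_1,\varepsilon_2,\varepsilon_3\}$, and we may assume $\varepsilon\ge\varepsilon_0$. Note that $D(\varepsilon)\ge1$. Apply Proposition 1 with
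$$j=1,\qquad d=\lceil D(\varepsilon)\rceil,\qquad\mu=4^{-1/s}\mu_*,\qquad\nu=\frac{100}{n\varepsilon^2}.$$
By (6), $2d\mu^s\le D(\varepsilon)\mu_*^s\le1$ and $d\nu\le200\Lambda^{-19}$. Also $p=100\mu_2\ge\mu$. So the assumptions hold for large $m$. The error is at least $c\varepsilon$ with probability greater than $D(\varepsilon)(n\varepsilon^2)^{-B}$, which is at least $\delta$ by (5).

**Case $k\ge2B$.** Take $j=\lfloor k/(2B)\rfloor$ and
$$d=1,\qquad\mu=2^{-1/s}(j/n)^{\frac2{2r+1}},\qquad\nu=(j/n)^{\frac{1-2r}{1+2r}}.\tag{8}$$
Here $k/(4m)\le j/n\le k/m$, which tends to zero. For large $m$ the assumptions of Proposition 1 hold, and $\nu/100\ge1/m$. The error is at least $c(j/n)^{2r/(2r+1)}\ge c'\varepsilon_1$ with probability greater than $m^{-Bj}\ge m^{-(k-1)}>\delta$. ∎

*Proof of Corollary 1.* Apply Proposition 1 with $j=1$ and the parameters (8). ∎

## 5. Proof of Theorem 2

Throughout this section $m$ is sufficiently large in terms of $r$ and $s$. We fix $\varepsilon\in[8\varepsilon_0,1]$, to be chosen at the end, and put $\lambda=\varepsilon^{1/r}$.

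We use the following consequence of Bousquet's form of Talagrand's inequality [2].

**Proposition 3.** *Let $\chi_1,\dots,\chi_N$ be i.i.d. in a separable Hilbert space. Assume $\|\chi_i\|\le M$, $N\mathbb E\|\chi_i\|^2\le V$, and $N\mathbb E\langle\chi_i,v\rangle^2\le W$ for all unit vectors $v$. For every $z>0$, with probability at least $1-e^{-z}$,*
$$\Big\|\sum_i(\chi_i-\mathbb E\chi_i)\Big\|\le2\sqrt V+\sqrt{2Wz}+3Mz .$$

Let $\hat T$ be the average of $K_x\otimes K_x$ over the unlabelled inputs alone, and let $S=\hat T+\lambda$. The next estimate follows the operator method of [3, 4].

**Proposition 4.** *With probability at least $1-e^{-3\Lambda}$,*
$$\tfrac12(T+\lambda)\preceq S\preceq\tfrac32(T+\lambda),\qquad\|S^{-1}g-f_{\mathcal H}\|_\rho\le2\varepsilon,\qquad\|S^{-r-1/2}g\|\le2.\tag{9}$$

*Proof.* Put $N=\tilde m-m$. Apply Proposition 3 to the Hilbert–Schmidt operators $N^{-1}(T+\lambda)^{-1/2}K_x\otimes K_x$, with
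$$M=\frac1{N\sqrt\lambda},\qquad V=\frac{\lambda^{-s}}N,\qquad W=\frac1N,\qquad z=3\Lambda .$$
The value of $W$ follows from $\mathbb E\|A^*(T+\lambda)^{-1/2}K_x\|^2\le\|A\|_{HS}^2$. Since $N\lambda^{1+s}\ge64$ and $N\lambda\ge m^t\ge\Lambda^{20}$, we obtain
$$\|(T+\lambda)^{-1/2}(T-\hat T)\|\le\sqrt\lambda/2 .$$
This gives the first claim.

Let $f_\lambda=(T+\lambda)^{-1}g$. The source condition and the spectral theorem give
$$\|f_\lambda-f_{\mathcal H}\|_\rho\le\lambda^r,\qquad\|(T+\lambda)^{1/2-r}f_\lambda\|\le1 .$$
In particular $\|f_\lambda\|\le\lambda^{r-1/2}$. Hence
$$g=Sf_\lambda+(T-\hat T)f_\lambda,\qquad\|S^{-1/2}(T-\hat T)f_\lambda\|\le\lambda^r/\sqrt2 .$$
The second claim follows from $\|T^{1/2}S^{-1/2}\|\le\sqrt2$. For the third, operator monotonicity of the power $1-2r$ gives $\|S^{1/2-r}f_\lambda\|\le\sqrt{3/2}$, and $\sqrt{3/2}+1/\sqrt2<2$. ∎

From now on we condition on an unlabelled sample satisfying (9). Define
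$$\xi(x)=\frac{S^{-1/2}K_x}{n\varepsilon},\qquad\theta=\frac{S^{-1/2}g}\varepsilon,\qquad w_b=\frac{S^{-1/2}g_b}\varepsilon=\sum_{i\in I_b}y_i\xi_i,\qquad\nu=\frac2{n\varepsilon^2},$$
where $\xi_i=\xi(x_i)$. Then $\mathbb Ew_b=\theta$, and by (6) and (9)
$$n\mathbb E[\xi\otimes\xi]\preceq\nu\,\mathrm{Id},\qquad n\mathbb E\|\xi\|^2\le\nu\lambda^{-s}\le B,\qquad m^{-1}\le\nu\le\Lambda^{-18}.\tag{10}$$

Let $\mu$ be either $\mu_1$ or $\mu_*$. Let $P$ be the spectral projector of $S$ on $(\mu,\infty)$, and let $Q=\mathrm{Id}-P$. We have $PS^{-1}\preceq2(S+\mu)^{-1}\preceq4(T+\mu)^{-1}$, and $\|Q\theta\|\le2\mu^r/\varepsilon$ by (9). Therefore
$$n\mathbb E\|P\xi\|^2\le2\nu\mu^{-s},\qquad n\mathbb E\langle Q\theta,\xi\rangle^2\le4\nu\mu^{2r}/\varepsilon^2 .\tag{11}$$
By (6), both right sides are at most $\Lambda^{-11}$.

**The estimator.** Call an input *marked* if $\|\xi(x)\|>\Lambda^{-2}$. Thresholding by the norm is a standard device in mean estimation [6]. Here, however, the marked terms cannot be subtracted from $w_b$, since their labels are not observed. We only know that their sum lies in
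$$Z_b=\Big\{\sum_{i\in I_b\text{ marked}}u_i\xi_i:\ |u_i|\le1\Big\}.$$

Let $F$ be the span of the vectors $P\xi_i$ and $Q\xi_i$ over all marked $i\le m$. We write $\Pi_F$ for the orthogonal projector on $F$, and similarly for other subspaces. Choose $(\hat z_b)\in\prod_bZ_b$ to
$$\text{minimize }\|Q(w_1-z_1)\|\quad\text{subject to}\quad\big\|\Pi_F\big((w_b-z_b)-(w_1-z_1)\big)\big\|\le2\ \text{ for all }b,\tag{12}$$
breaking ties by minimal norm. Set
$$\hat\theta=\Pi_F(w_1-\hat z_1)+(\mathrm{Id}-\Pi_F)\frac1B\sum_bw_b,\qquad\hat f=\varepsilon S^{-1/2}\hat\theta .$$
If (12) is infeasible, set $\hat f=0$. This is a $B$-block estimator.

We first control the unmarked terms. Put $\zeta_b=\sum_{i\in I_b\text{ unmarked}}y_i\xi_i-\theta$.

**Proposition 5.** *With probability at least $1-(2B+1)e^{-3\Lambda}$, every block has at most $\Lambda^6$ marked inputs, and*
$$\Big\|\frac1B\sum_b\zeta_b\Big\|\le3,\qquad\max_b\|\Pi_F\zeta_b\|\le1 .$$

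*Proof.* Let $\pi$ be the probability that an input is marked. By (10), $n\pi\le\Lambda^5$, and in particular $\pi\le\frac12$. The number $M_b$ of marked inputs in block $b$ exceeds $\Lambda^6$ with probability at most $(e/\Lambda)^{\Lambda^6}\le e^{-3\Lambda}$.

Let $\theta^0=n\mathbb E[y\xi\mathbf 1_{\text{unmarked}}]$. Testing against unit vectors and using Cauchy–Schwarz, we get
$$\|\theta^0-\theta\|\le\sqrt{\nu\Lambda^5},\qquad\|\theta^0\|\le\sqrt{n\nu}.$$
The bound on the average now follows from Proposition 3, applied to the $m$ vectors $B^{-1}y_i\xi_i\mathbf 1_{\text{unmarked}}$ with $M=\Lambda^{-2}$, $V=1$, $W=\nu$ and $z=3\Lambda$.

Next condition on the indices and values of the marked inputs, with all $M_b\le\Lambda^6$. Then $F$ is fixed and $\dim F\le2\Lambda^7$. The other examples are i.i.d., with density at most $2$ with respect to $\rho$. The conditional mean of $\zeta_b$ is
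$$\theta^0-\theta+\frac{n\pi-M_b}{n(1-\pi)}\,\theta^0,$$
which has norm at most $3\Lambda^6\sqrt\nu\le3\Lambda^{-3}$. Proposition 3, with $M=\Lambda^{-2}$, $V=4\nu\Lambda^7$, $W=2\nu$ and $z=3\Lambda$, bounds the fluctuation of $\Pi_F\zeta_b$ by $O(1/\Lambda)$. A union bound completes the proof. ∎

The marked terms are handled by a scalar estimate.

**Proposition 6.** *Let $\phi\ge0$ be a fixed function with $n\mathbb E\phi(\xi)^2\le\sigma\le\Lambda^{-11}$. Draw at most $n$ i.i.d. inputs, from a law with density at most $5$ with respect to $\rho_X$. Let $U$ be the sum of $\phi(\xi_i)$ over the marked ones. Then*
$$\mathbb P[U\ge1]\le20\sigma.\tag{13}$$
*If moreover $\phi\le\beta$, then for every $z\ge1$*
$$\mathbb P[U\ge z]\le\sigma^{z/(4\beta)}.\tag{14}$$

*Proof.* By Cauchy–Schwarz, $\mathbb EU\le5\sqrt{\sigma\Lambda^5}\le\sigma^{1/4}/e$. Also $\operatorname{Var}U\le5\sigma$. Chebyshev's inequality gives (13), and the Chernoff bound $\mathbb P[U\ge z]\le(e\,\mathbb EU/z)^{z/\beta}$ gives (14). ∎

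The main step is to bound the probability that all the sets $Z_b$ nearly share a long vector. For a set $J$ of blocks, let $\mathcal O(J)$ be the event that each block in $J$ has at most $\Lambda^6$ marked inputs, and that there exist $h_b\in Z_b$ with
$$\|h_b\|\ge50,\qquad\|h_b-h_{b'}\|\le4\qquad(b,b'\in J).$$
Write $\mathcal O=\mathcal O(\{1,\dots,B\})$. Let $\mathbb P^*$ be the law under which the inputs of block 1 are i.i.d., with density proportional to $5$ on $\{\|\xi\|>1\}$ and to $1$ elsewhere. This density is at most $5$.

**Proposition 7.** *For every event $\mathcal A$ determined by the inputs of block 1,*
$$\mathbb P[\mathcal A\cap\mathcal O]\le e^{4B}(20\nu)^{B-1}\big(\mathbb P^*[\mathcal A]+\nu\big).$$

*Proof.* Let $N$ be the number of $i\in I_1$ with $\|\xi_i\|>1$, and let $E$ be the span of the corresponding vectors. By (10), $n\mathbb P[\|\xi\|>1]\le B$. Hence
$$\mathbb E[5^N\mathbf 1_{\mathcal A}]=\big(1+4\mathbb P[\|\xi\|>1]\big)^n\,\mathbb P^*[\mathcal A]\le e^{4B}\,\mathbb P^*[\mathcal A].\tag{15}$$
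This settles the case $B=1$. Now let $2\le j\le B$, and suppose that $\mathcal O(\{1,\dots,j\})$ holds.

**Case $\|\Pi_Eh_1\|\ge10$.** Take a $\frac12$-net of the unit sphere of $E$, depending only on block 1, with at most $5^N$ points. Some point $v$ of the net satisfies $\langle v,h_1\rangle\ge5$. Therefore
$$\sum_{i\in I_b\text{ marked}}|\langle v,\xi_i\rangle|\ge\langle v,h_b\rangle\ge1,\qquad b=2,\dots,j.$$
Given block 1, the probability that such a point exists is at most $5^N(20\nu)^{j-1}$, by (13) and independence.

**Case $\|\Pi_Eh_1\|<10$.** Let $G=(\mathrm{Id}-\Pi_E)\operatorname{span}Z_2$. This space is orthogonal to $E$ and has dimension at most $\Lambda^6$. The vector $(\mathrm{Id}-\Pi_E)h_1$ has norm at least $40$, and lies within distance $4$ of $G$. Hence $\|\Pi_Gh_1\|\ge36$. Since $\Pi_G$ vanishes on $E$, we have
$$\dim G\le\Lambda^6,\qquad\sum_{i\in I_1\text{ marked},\ \|\xi_i\|\le1}\|\Pi_G\xi_i\|\ge36.\tag{16}$$

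Condition on block 2, and on the indices and values of the inputs of block 1 with $\|\xi_i\|>1$. Then $G$ is fixed, and the other inputs of block 1 are i.i.d. with density at most $2$. Apply (14) to $\phi(\xi)=\|\Pi_G\xi\|\mathbf 1_{\|\xi\|\le1}$, with $\beta=1$ and $\sigma=\nu\Lambda^6\le\sqrt\nu$. It follows that (16) has probability at most $\nu^4$. This event depends only on blocks 1 and 2, so it is independent of $\mathcal O(\{3,\dots,j\})$.

**Combining the cases.** Let $p_j$ be the probability of $\mathcal O(J)$ when $|J|=j$. The two cases, together with $\mathbb E5^N\le e^{4B}$, give
$$p_j\le e^{4B}(20\nu)^{j-1}+\nu^4p_{j-2}.$$
Since $p_0,p_1\le1$, induction yields $p_j\le2e^{4B}(20\nu)^{j-1}$ for $0\le j\le B$. Finally, keeping the event $\mathcal A$ in the first case,
$$\mathbb P[\mathcal A\cap\mathcal O]\le\mathbb E[5^N\mathbf 1_{\mathcal A}]\,(20\nu)^{B-1}+\nu^4p_{B-2}.$$
The claim follows from (15). ∎

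*Proof of Theorem 2.* Propositions 4 and 5 hold outside an event of probability at most $(2B+2)e^{-3\Lambda}\le e^{-2\Lambda}\le\delta^2$.

**Step 1: a deterministic bound.** Assume the conclusions of both propositions. The vectors $z_b^*=\sum_{i\in I_b\text{ marked}}y_i\xi_i$ satisfy $w_b-z_b^*=\theta+\zeta_b$, so they are feasible for (12). Put $h_b=(z_b^*-\hat z_b)/2\in Z_b\subset F$. Then $w_b-\hat z_b=\theta+\zeta_b+2h_b$, and the constraints in (12) imply $\|h_b-h_1\|\le2$. Moreover,
$$\hat\theta-\theta=\Pi_F\zeta_1+2h_1+(\mathrm{Id}-\Pi_F)\frac1B\sum_b\zeta_b .$$
By (9),
$$\|\hat f-f_{\mathcal H}\|_\rho\le2\varepsilon+\sqrt2\,\varepsilon\,(4+2\|h_1\|).\tag{17}$$

Optimality in (12) gives $\|Q(\theta+\zeta_1+2h_1)\|\le\|Q(\theta+\zeta_1)\|$. Expanding the squares and using $Qh_1\in F$, we get
$$\|Qh_1\|^2\le|\langle Q\theta,h_1\rangle|+\|Qh_1\| .$$
Thus $\|Qh_1\|\le2+|\langle Q\theta,h_1\rangle|$. It follows that $\|h_1\|\le2+U_P+U_Q$, where
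$$U_P=\sum_{i\in I_1\text{ marked}}\|P\xi_i\|,\qquad U_Q=\sum_{i\in I_1\text{ marked}}|\langle Q\theta,\xi_i\rangle| .$$

Put $R=4/\gamma\ge80$ and $\mathcal A=\{U_P+U_Q\ge R-2\}$. If $\|h_1\|\ge R$, then both $\mathcal A$ and $\mathcal O$ hold. By (17), the error is therefore at most $C\varepsilon$ outside $\mathcal A\cap\mathcal O$.

It remains to choose $\varepsilon\le C\Psi$ and $\mu$ so that this event has probability at most $\delta/2$. Both choices below satisfy $\varepsilon\le1$, because $\Psi\to0$ uniformly in the range (3).

**Step 2: the case $\Psi\ge\varepsilon_1/2$.** Merge the blocks, that is, apply the construction with $B=1$ and $n=m$ to the average of the $g_b$. Take $\varepsilon=8\Psi$ and $\mu=\mu_1$. Since $\varepsilon\ge\varepsilon_1$, we have $m\varepsilon\sqrt\lambda\ge k$. By (9),
$$\|P\xi\|\le\frac1k,\qquad|\langle Q\theta,\xi\rangle|\le\frac{\|S^{-1}g\|}{m\varepsilon^2}\le\frac{2\lambda^{r-1/2}}{m\varepsilon^2}\le\frac2k .$$
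Using (11), and (14) with $z=(R-2)/2$, we obtain
$$\mathbb P[\mathcal A]\le2\Lambda^{-11(R-2)k/16}\le2m^{-2k}\le2\delta^2\le\delta/2 .$$

**Step 3: the case $\Psi<\varepsilon_1/2$.** Now $\varepsilon_2\wedge\varepsilon_3\le\Psi<1$. This forces $\delta>m^{-(B+2)}$, so $k\le3B$ and $\Psi\le n^{-2r/(2r+1)}$. Together with (5), it gives
$$D(\Psi)\ge1,\qquad D(\Psi)(n\Psi^2)^{-B}\le\delta.\tag{18}$$

Take $\varepsilon=C_1\Psi$ with $C_1\ge8$, and $\mu=\mu_*$. By (11) and (13),
$$\mathbb P^*[U_Q\ge1]\le80\nu D(\varepsilon).$$
If $\mu=\mu_1$, then $\mu^{-s}=D(\varepsilon)$, and the same estimates give $\mathbb P^*[U_P\ge1]\le40\nu D(\varepsilon)$. If $\mu=\mu_2$, then $\|P\xi\|\le1$, and (14) gives
$$\mathbb P^*[U_P\ge R-3]\le\Lambda^{-11(R-3)/4}\le m^{-1}\le\nu .$$

Since $D(\varepsilon)\le D(\Psi)$ and $D(\Psi)\ge1$, in both cases $\mathbb P^*[\mathcal A]\le120\nu D(\Psi)$. Proposition 7 and (18) now yield
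$$\mathbb P[\mathcal A\cap\mathcal O]\le D(\Psi)\Big(\frac{242e^4}{n\varepsilon^2}\Big)^B\le\Big(\frac{242e^4}{C_1^2}\Big)^B\delta .$$
The choice $C_1=22e^2$ makes this at most $\delta/2$. ∎
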